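# A Sharp Warm-Start Threshold for Decayed MCMC Filtering on a 32-State Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Decayed MCMC tracks a hidden Markov process by Gibbs sampling its trajectory, updating recent states most often. Marthi, Pasula, Russell and Peres state that its convergence time is bounded in the history length $T$ whenever the hidden process is ergodic. This paper gives a 32-state counterexample that forgets its state in five steps and has an irreducible Gibbs sampler for every $T$. For every strictly positive, full-rank sensor of the state modulo 16, the behaviour of the example is decided by a conditional Garsia entropy $h$. Draw the evidence from the model and the initial trajectory from the posterior. If $h\ge1$ bit, the convergence time is bounded in $T$ for every positive summable decay. If $h<1$, every single-site sampler that preserves the posterior needs more than $(3/2)^T$ steps to reach a certain fixed accuracy, for all large $T$. For a symmetric sensor the two regimes meet at a critical error rate, and the accurate sensors are the slow ones.

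## 1 Introduction

Consider a stationary hidden Markov model with states $X_t$ and observations $Y_t$. A filter must report the *belief state* $P(X_T|y_{1:T})$, at a cost that does not grow with $T$. Decayed MCMC [Marthi *et al.*, 2002] repeatedly picks a time $t$ with probability proportional to a decay function $g(T-t)$, resamples $X_t$ given its neighbours and $y_t$, and counts the values taken by $X_T$.

The abstract of that paper asserts bounded convergence time, under inverse polynomial decay, for every ergodic hidden process. The proof uses a mixing parameter $\eta$, the largest total variation distance between two conditional distributions of one state given its neighbours and its observation. We do not dispute the result for $\eta<1$, which covers all strictly positive transition models. Our question is how far it extends to ergodic processes with forbidden transitions.

Forbidden transitions can make the Gibbs sampler reducible, so some further hypothesis is needed. One might expect irreducibility and fast forgetting to suffice. Failing that, one might expect a criterion based on which moves are possible. One might also expect a better sensor to help, as it does in the experiments of Marthi *et al.*

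The main contribution of this paper is an example that contradicts these expectations (Section 3). In Section 4 we prove that, for positive full-rank sensors of the state modulo 16, its warm-start convergence time is bounded exactly when an entropy rate $h$ is at least one bit. Otherwise the time is exponential in $T$, and so is the worst-case time. The possible moves and the unconditional law of the initial trajectory are the same on both sides of the threshold. In Section 5 we bracket the threshold for a symmetric sensor, show that a windowed sampler can be started from the prior when $h\ge1$, and show that the threshold also affects nearby models with $\eta<1$. Section 6 lists what remains open.

## 2 Earlier work

Guarantees for Monte Carlo inference over long histories usually assume strong mixing of the model. Examples are the time-uniform bounds for particle filters [Del Moral and Guionnet, 2001] and the mixing bounds for conditional particle filters [Karjalainen *et al.*, 2024]. For single-site updates, Fearnhead and Sherlock [2025] report that mixing worsens as states become more dependent or observations less informative.

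Exponentially slow local dynamics on a line are known. Wrochna [2018] showed that reachability between walks in a fixed graph, changing one vertex at a time, can be PSPACE-complete. The closest construction to ours is that of Balasubramanian *et al.* [2024], who obtain exponential relaxation times from a Baumslag–Solitar group. Our interior move is the defining relation of another group in that family, and our exponential scale has the same origin. Their lower bounds come from distances between configurations, which cannot distinguish one positive sensor from another.

Constrained chains can also have phase transitions. In the freezing transition of Morningstar *et al.* [2020], the particle density changes which configurations are typically reachable. Jobst *et al.* [2026] study localization caused by a random field in a constrained quantum chain. We know of no earlier exact threshold, for a fixed finite hidden process, between bounded and exponential convergence of a Gibbs sampler.

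Our entropy is a conditional version of that of Garsia [1963]. An entropy of this kind also determines the mixing time of the Chung–Diaconis–Graham process [Eberhard and Varjú, 2021], which our hidden process resembles. Lemma 2 is an analogue of Hochman's [2014] dimension formula for self-similar measures with algebraic parameters; see Varjú [2025] for a survey and Hare and Vávra [2023] for $p$-adic self-similar measures. Its strategy, entropy growth under convolution, is Hochman's. We need a 2-adic version conditioned on noisy observations, and we prove it directly.

## 3 The example

### 3.1 The hidden process

The states are the residues modulo 32, and

$$P(x'|x)=\begin{cases}1/6&\text{if }(2x'-3x)\bmod 32\in\{0,\dots,5\},\\0&\text{otherwise.}\end{cases}$$

We call $D_t=(2X_t-3X_{t-1})\bmod 32$ the *digit* at time $t$. Each $x$ has six successors: three digits have the parity of $x$, and each gives two solutions $x'$ and $x'+16$. Each $x'$ has one predecessor for every digit. So the uniform distribution is stationary, and we use the stationary process indexed by all integers. For $s<t$, the variables $D_{s+1},\dots,D_t,X_t$ are independent and uniform, and they determine $X_{s:t}$.

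Let $\lambda=2/3$. We work in the 2-adic integers, and write $[z]_j$ for $z\bmod 2^j$. Define

$$Z_t=-\frac13\sum_{i\ge1}\lambda^{i-1}D_{t+i},\qquad V_{s,t}=\frac13\sum_{i=1}^{t-s}\lambda^{i-1}D_{s+i}.$$

The first series converges 2-adically. The second is a rational number in $[0,5)$. They satisfy

$$Z_s=\lambda^{t-s}Z_t-V_{s,t}.\tag{1}$$

Iterating $X_{t-1}\equiv\lambda X_t-D_t/3 \pmod{32}$ gives $X_t=[Z_t]_5$. Thus $X_t$ is a function of $D_{t+1:t+5}$, and is independent of $X_{t+5}$. In particular, the process is ergodic.

### 3.2 The sensor

A sensor $Q(y|x)$ with a finite alphabet is *regular* if it depends only on $x\bmod16$, its sixteen rows are linearly independent, and its smallest entry $\kappa$ is positive. **All sensors below are regular.** The top bit of $X_t$ is then a fair coin, independent of $(X_{<t},\,X_t\bmod16,\,Y_{\le t})$.

Logarithms and entropies are in base 2. The *conditional Garsia entropy* is

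$$h=\lim_{n\to\infty}\frac1nH(V_{0,n}|Y_{0:n}).$$

Since $V_{0,n+m}=V_{0,n}+\lambda^nV_{n,n+m}$, these entropies are subadditive. The limit therefore exists and equals the infimum.

## 4 A mixing time threshold

### 4.1 Notation

A *trajectory* is a state sequence of positive prior probability. A *move* turns one trajectory into another by changing one site. The posterior $\pi=P(X_{1:T}|y_{1:T})$ gives every trajectory positive mass. A *decay function* is any $g:\{0,1,\dots\}\to(0,\infty)$ with sum 1.

Following Marthi *et al.*, let $\|\cdot\|$ be total variation distance, let $\mathcal M$ take the marginal at time $T$, and let $P_x^s$ be the law of the sampler after $s$ steps from $x$. The sampler's state at step $s$ is $X^s$. Draw $Y_{1:T}$ from the model and then $X^0$ from $\pi$. The *warm-start error* and *warm-start mixing time* are

$$\bar\Delta_T^s=E\|\mathcal M(P^s_{X^0})-\mathcal M(\pi)\|,\qquad \bar\tau_T(\epsilon)=\min\{s:\bar\Delta_T^s<\epsilon\}.$$

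The error is measured conditionally on $X^0$, because the algorithm takes its counts from a single run. We also bound the *counting error* $E\|\hat\pi^S-\mathcal M(\pi)\|$, where $\hat\pi^S$ is the empirical distribution of $X_T^1,\dots,X_T^S$.

For decayed MCMC, both $\bar\Delta_T^s$ and the worst-start error are non-increasing in $s$, by convexity. Hence $\bar\tau_T$ is at most the marginal mixing time $\tau_m$ of Marthi *et al.*, maximized over evidence. Starting from $P(X_{1:T}|y_{1:T-1})$, as after a perfect previous update, changes our errors by a factor between $\kappa$ and $1/\kappa$.

### 4.2 The checksum

For $s\le t$, define the *checksum*

$$C_{s,t}=[Z_s]_{t-s+4}=[\lambda^{t-s}X_t-V_{s,t}]_{t-s+4}.$$

Suppose $t>s$. Then $C_{s,t}$ determines $X_s$ and $C_{s,t-1}$. By (1) at time $t-1$, it is a function of $X_{s:t-1}$, and flipping the top bit of $X_{t-1}$ in that segment flips only its top bit. Therefore

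$$\text{the top bit of }C_{s,t}\text{ is fair and independent of }(C_{s,t-1},Y_{\le t-1}).\tag{2}$$

Since $C_{s,s}=X_s\bmod16$, every checksum is uniformly distributed.

**Lemma 1** *Consider trajectories $x_{0:n}$ with $n\ge1$.*

1. *A move at a site $0<t<n$ preserves $V_{0,n}$.*
2. *Two trajectories are connected by moves at sites $1,\dots,n$ if and only if they have the same checksum $C_{0,n}$.*
3. *If site 0 may also move, all trajectories are connected.*

**Proof:** An interior move changes $(d_t,d_{t+1})$ by integers $(e,e')$ with $3e+2e'\equiv0\pmod{32}$. Since $|3e+2e'|\le25$, we have $3e+2e'=0$. This proves part 1. Interior moves therefore preserve the checksum. So do moves at site $n$, since the checksum is a function of $x_{0:n-1}$.

Conversely, let $x$ and $x'$ have the same checksum, and put $u_t=\lambda^{-t}(V'_{0,t}-V_{0,t})$. Then

$$u_0=0,\qquad 2u_t-3u_{t-1}=d'_t-d_t,$$

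so the denominator of $u_t$ is a power of 2. The checksums $C_{0,t}$ also agree, which gives $u_t\equiv x'_t-x_t\pmod{16}$ in the 2-adic integers. Hence $u_t$ is an ordinary integer.

Suppose $u\ne0$. Exchanging $x$ and $x'$ if necessary, choose a maximal interval $[a,b]$ on which $u>0$. We have $d'_a-d_a\ge2$, so $d_a\le3$. If $b<n$, we have $d'_{b+1}-d_{b+1}\le-3$, so $d_{b+1}\ge3$. Let $t$ be the first index in $[a,b]$ such that $t=n$ or $d_{t+1}\ge3$. Then $d_t\le3$.

Adding 1 to $x_t$ raises $d_t$ by 2 and, if $t<n$, lowers $d_{t+1}$ by 3. It is therefore a legal move. It lowers $u_t$ by 1 and leaves the rest of $u$ unchanged. Repeating this, we reach $u=0$. The digits now agree and $x_n\equiv x'_n\pmod{16}$, so the trajectories differ at most at site $n$. This proves part 2.

For part 3, equation (1) gives $3C_{0,n}\equiv2C_{1,n}-d_1\pmod{2^{n+4}}$. Every value $c$ of $C_{1,n}$ occurs, and a move at site 0 can set $d_1$ to any digit. So the classes with $3C_{0,n}=2c,\ 2c-1,\ 2c-2$ are connected for every $c$. This links all the classes. ■

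The Gibbs sampler is thus irreducible for every $T$. A window with a frozen past is reducible, however, so its logarithmic Sobolev constant is zero. This is where Theorem 4 of Marthi *et al.* fails to apply. What matters for filtering is whether the conserved checksum carries information about the present state.

### 4.3 The information in the checksum

**Lemma 2** $H([Z_0]_n|Y_{\ge0})=n\min(1,h)+o(n)$.

**Proof:** For $j\ge5$, let $a_j=H([Z_0]_{j+1}\,|\,[Z_0]_j,Y_{\ge0})$. The pair $(X_0,[Z_1]_j)$ determines $X_1$, $D_1$ and $[Z_0]_{j+1}$. Conditioning on this pair and using the Markov property at time 1,

$$a_{j+1}\ge H([Z_1]_{j+1}\,|\,X_0,[Z_1]_j,Y_{\ge0})=a_j.$$

So $a_j$ increases to some $\alpha\le1$, and $H([Z_0]_n|Y_{\ge0})=\alpha n+o(n)$. Since $[Z_0]_n=[-V_{0,n}]_n$, we have $\alpha\le h$. It remains to show that $\alpha<1$ implies $h\le\alpha$.

Assume $\alpha<1$. Fix $n\ge 1$ and $j\ge5$, and set $N=n+5$ and $i=N+j$. Write

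$$Z_0=\lambda^NZ_N-V_{0,n}-\lambda^nV_{n,N},$$

and condition on

$$A_-=([V_{0,n}]_i,X_n,Y_{0:n}),\quad A_0=(X_{n+1:N-1},Y_{n+1:N-1}),\quad A_+=([Z_N]_j,Y_{\ge N}).$$

These determine $X_{n:N}$, $[Z_0]_i$ and $Y_{\ge0}$. Number the bits from 0. Up to a known constant, bit $i$ of $Z_0$ is the sum modulo 2 of bit $i$ of $V_{0,n}$ and bit $j$ of $Z_N$.

By the Markov property, these two bits are conditionally independent. Their conditional biases $r$ and $r'$, where bias means $P(0)-P(1)$, depend only on $A_-$ and $A_+$ respectively. Moreover, $A_-$ and $A_+$ are independent, because $X_n$ and $X_N$ are.

A bit of bias $r$ has entropy $1-\phi(r)$, where

$$\phi(r)=\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)\ln2}.$$

The sum of our two bits has bias $rr'$, and $\phi(rr')\le r^2\phi(r')$. Thus

$$1-\alpha\le1-a_i\le E\phi(rr')\le(1-a_j)\,Er^2 .$$

The standard bound $1-\phi(r)\le\sqrt{1-r^2}$ on binary entropy, followed by Jensen's inequality, gives

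$$H([V_{0,n}]_{i+1}|A_-)\le\sqrt{1-Er^2}\le\delta_j,\qquad \delta_j=\Big(1-\frac{1-\alpha}{1-a_j}\Big)^{1/2}.$$

The numbers $\delta_j$ do not depend on $n$, and they tend to zero.

The integer $3^nV_{0,n}$ lies in $[0,5\cdot3^n)$, so $[V_{0,n}]_{2n+3}$ determines $V_{0,n}$. Adding the contributions of these bits,

$$H(V_{0,n}|X_n,Y_{0:n})\le H([V_{0,n}]_n|X_n,Y_{0:n})+10+\sum_{j=5}^n\delta_j.$$

By the Markov property, the first term on the right equals $H([Z_0]_n|X_n,Y_{\ge0})$, which is at most $\alpha n+o(n)$. Removing $X_n$ from the conditioning on the left costs at most five bits. Hence $h\le\alpha$. ■

**Lemma 3** *Let $\iota_T=I(Y_T;C_{1,T}|Y_{1:T-1})$. Then $\iota_T\to\max(0,1-h)$. The same limit holds for $I(Y_{1:T};C_{1,T})/T$.*

**Proof:** We first show that $\iota_T$ converges. It equals

$$H(Y_T|Y_{1:T-1})-H(Y_T|Y_{1:T-1},C_{1,T}).$$

The first term is non-increasing by stationarity. For $T\ge2$, the pair $(X_0,C_{1,T})$ determines $C_{0,T}$, and $C_{1,T}$ determines $X_1$. So

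$$H(Y_T|Y_{0:T-1},C_{0,T})\ge H(Y_T|Y_{0:T-1},X_0,C_{1,T})=H(Y_T|Y_{1:T-1},C_{1,T}).$$

The second term is therefore non-decreasing. Both terms are bounded, so $\iota_T$ has a limit.

Put $I_T=I(Y_{1:T};C_{1,T})$. By (2) and the chain rule, $I_T-I_{T-1}=\iota_T$, so $I_T/T$ has the same limit. Also $I_T=T+3-H(C_{1,T}|Y_{1:T})$. Given $(X_T,Y_{1:T})$, the checksum is independent of $Y_{>T}$. Conditioning on $Y_{>T}$ as well therefore lowers this entropy by at most $H(X_T)=5$. Now apply Lemma 2. ■

The next lemma converts information about an observation into error in the belief state.

**Lemma 4** *Let $G$ be a finite-valued function of $X_{1:T-1}$ and of randomness independent of the model. Define*

$$\gamma(G)=E\|P(X_T|Y_{1:T},G)-P(X_T|Y_{1:T})\|,\qquad J(G)=I(Y_T;G|Y_{1:T-1}).$$

*Then $\kappa^2J(G)/3\le\gamma(G)\le c_Q\sqrt{J(G)}$, where $c_Q$ depends only on the sensor.*

**Proof:** Let $p=P(X_T|Y_{1:T-1})$ and $q=P(X_T|Y_{1:T-1},G)$. Write $p^\ell$ for the Bayes update of $p$ by a likelihood $\ell$ with values in $[\kappa,1]$. For any set $A$,

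$$p^\ell(A)-q^\ell(A)=\frac{(p-q)\big(\ell\cdot(1_A-q^\ell(A))\big)}{p(\ell)}.$$

The integrand has oscillation at most 1, so $\|p^\ell-q^\ell\|\le\|p-q\|/\kappa$. The inverse update has likelihood $\kappa/\ell$ and obeys the same bound. Hence

$$\kappa E\|p-q\|\le\gamma(G)\le E\|p-q\|/\kappa.$$

Next, $J(G)=E\,\mathrm{KL}(qQ,pQ)$. Bounding relative entropy by the $\chi^2$ distance gives

$$J(G)\le\frac{2}{\kappa\ln2}E\|qQ-pQ\|^2\le\frac3\kappa E\|p-q\|,$$

which proves the lower bound.

Under both $p$ and $q$, the top bit is fair and independent of the other bits. Linear independence of the sensor's rows therefore gives $\|p-q\|\le c\|pQ-qQ\|$ for a constant $c$. Pinsker's and Jensen's inequalities give the upper bound. ■

### 4.4 Bounded convergence

**Theorem 1** *Suppose $h\ge1$. For every decay function, $\sup_T\bar\Delta_T^s\to0$ as $s\to\infty$. The warm-start counting error also tends to zero uniformly in $T$.*

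**Proof:** Let $K$ be the kernel of decayed MCMC. It is an average of orthogonal projections on $L^2(\pi)$, so it is self-adjoint with spectrum in $[0,1]$. Put

$$f_z(x)=1\{x_T=z\}-\mathcal M(\pi)(z),\qquad R_T(s)=\sum_zE\langle f_z,K^sf_z\rangle_\pi.$$

By Cauchy–Schwarz,

$$(\bar\Delta_T^s)^2\le8R_T(2s),\qquad \big(E\|\hat\pi^S-\mathcal M(\pi)\|\big)^2\le\frac8{S^2}\sum_{r,s=1}^SR_T(|r-s|).\tag{3}$$

Since $0\le R_T\le1$, it suffices to show that $\sup_TR_T(s)\to0$.

Fix $n\ge1$. If $T>n$, let $\Pi$ be conditional expectation under $\pi$ given $G=(X_{1:T-n},C_{T-n,T})$. If $T\le n$, let $\Pi$ be expectation under $\pi$. By Lemma 1, $\Pi$ projects onto the functions unchanged by moves at sites $t>T-n$.

Each of those sites is selected with probability at least $\min_{k<n}g(k)$. Given the earlier sites, their joint law is one of finitely many distributions, whatever $T$ and the evidence may be. Consequently there is a constant $B_n$, independent of $T$ and of the evidence, such that

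$$\|\psi-\Pi\psi\|_{L^2(\pi)}^2\le B_n\langle\psi,(I-K)\psi\rangle_\pi\qquad\text{for all }\psi.$$

Take $\psi=K^sf_z$. Since $v^{2s}(1-v)\le1/(2s)$ on $[0,1]$, the right side is at most $B_n/(2s)$. Also $|f_z|\le1$ and $|\psi|\le1$. Therefore

$$\langle f_z,\psi\rangle_\pi=\langle f_z,\psi-\Pi\psi\rangle_\pi+\langle\Pi f_z,\psi\rangle_\pi\le\sqrt{B_n/(2s)}+\|\Pi f_z\|_{L^1(\pi)}.$$

The last term vanishes when $T\le n$. Otherwise its expected sum over $z$ is $2\gamma(G)$. Because $C_{T-n,T}$ determines $X_{T-n}$, the Markov property gives

$$J(G)=H(Y_T|Y_{1:T-1})-H(Y_T|Y_{T-n:T-1},C_{T-n,T})\le\iota_{n+1}.$$

By Lemma 4,

$$\sup_TR_T(s)\le32\sqrt{B_n/(2s)}+2c_Q\sqrt{\iota_{n+1}}.$$

Let $s\to\infty$, then let $n\to\infty$ and apply Lemma 3. ■

### 4.5 The exponential lower bound

When $h<1$, the checksum biases the belief state. The sampler can change the checksum by moving site 1, but it cannot change it by much.

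**Lemma 5** *Let $T\ge2$. Any sequence of at most $(3/2)^T$ moves changes $3C_{1,T}$, modulo $2^{T+3}$, by an integer of absolute value at most 24.*

**Proof:** Follow the real number $V_{1,T}\in[0,5)$. Interior moves change neither it nor the checksum. A move at site $T$ preserves the checksum and changes $d_T$ by an even integer of size at most 4. It therefore changes $V_{1,T}$ by at most $3\lambda^T$, and all such moves together contribute at most 3.

A move at site 1 that adds $e$ to $d_2$ adds $e/3$ to $V_{1,T}$ and $-e$ to $3C_{1,T}$. The sum of these integers $e$ thus has absolute value at most $3(5+3)$. ■

A *single-site sampler* is any sequence of Markov kernels, each of which preserves $\pi$ and changes at most one site. The kernels may depend arbitrarily on the evidence. This covers all decay functions, fixed windows, systematic scans and single-site Metropolis updates.

**Theorem 2** *Suppose $h<1$, and let $\epsilon_0=\kappa^2(1-h)/12$. There is a $T_0$, depending only on the sensor, such that for $T\ge T_0$ every single-site sampler has*

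$$\bar\Delta_T^s\ge\epsilon_0\qquad\text{for all }s\le(3/2)^T.$$

*Its warm-start counting error is at least $\epsilon_0$ for all $1\le S\le(3/2)^T$.*

**Proof:** We blur the checksum enough to hide the change allowed by Lemma 5. Let $L=\lceil48/\epsilon_0\rceil$, and let $U$ be uniform on $\{0,\dots,L-1\}$ and independent of everything else. Put

$$G_T=[3Z_1+U]_{T+3}=[3C_{1,T}+U]_{T+3}.$$

Since $(G_T,U)$ determines $C_{1,T}$,

$$\iota_T\le J(G_T)+I(Y_T;U|G_T,Y_{1:T-1}).$$

Since $G_{T+1}$ determines $G_T$, the last term is at most

$$H(U|G_T,Y_{1:T-1})-H(U|G_{T+1},Y_{1:T}).$$

These nonnegative differences sum to at most $\log L$, so they tend to zero. Lemma 3 now gives $J(G_T)\ge(1-h)/2$ for all $T$ beyond some $T_0\ge2$. By Lemma 4, $\gamma(G_T)\ge2\epsilon_0$.

For each value $(y,c)$ of $(Y_{1:T},G_T)$, choose a set $A(y,c)$ attaining the total variation distance in $\gamma(G_T)$, with the law conditioned on $G_T$ giving it the larger mass. Define

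$$F(y,c,z)=1\{z\in A(y,c)\}-P(X_T\in A(y,c)\,|\,y).$$

Then $EF(Y_{1:T},G_T,X_T)\ge2\epsilon_0$.

Run the sampler from a warm start, and let $G^s$ be the blurred checksum of $X^s$, using the same $U$ throughout. Every $X^s$ has conditional law $\pi$, so $EF(Y_{1:T},G^s,X_T^s)\ge2\epsilon_0$. Given the evidence and the whole run, the laws of $G^s$ and $G^0$ are within $24/L$ of each other, by Lemma 5. As $|F|\le1$,

$$EF(Y_{1:T},G^0,X_T^s)\ge2\epsilon_0-48/L\ge\epsilon_0.\tag{4}$$

The set $A(Y_{1:T},G^0)$ is determined by the evidence, $X^0$ and $U$. Conditioning on these shows that the left side of (4) is at most $\bar\Delta_T^s$. Averaging (4) over $s=1,\dots,S$ gives the bound on the counting error. ■

Together, the two theorems give the threshold.

**Theorem 3** *For the process of Section 3, any regular sensor and any decay function,*

$$\sup_T\bar\tau_T(\epsilon)<\infty\text{ for every }\epsilon>0\quad\Longleftrightarrow\quad h\ge1.$$

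*If $h<1$, then for all large $T$ we have $\bar\tau_T(\epsilon_0)>(3/2)^T$, and some evidence sequence has $\tau_m(\epsilon_0)>(3/2)^T$.*

## 5 Further analysis

We begin by checking that both regimes occur. The *symmetric sensor* with error rate $\rho\in(0,15/16)$ reports $X_t\bmod16$ with probability $1-\rho$, and otherwise reports one of the other fifteen residues uniformly. It is regular.

**Corollary 1** *There is a $\rho_c\in(0.12,\,0.64]$ such that the symmetric sensor satisfies the hypothesis of Theorem 2 for $\rho<\rho_c$, and that of Theorem 1 for $\rho\ge\rho_c$.*

**Proof:** A noisier symmetric sensor can be simulated from a less noisy one, so $h$ is non-decreasing in $\rho$. As an infimum of continuous functions, it is upper semicontinuous. It therefore suffices to show that $h<1$ at $0.12$ and $h\ge1$ at $0.64$.

Let $e(\rho)=-(1-\rho)\log(1-\rho)-\rho\log(\rho/15)$. The states modulo 16 determine the digits, so $h\le H(X_t\bmod16\,|\,Y_t)=e(\rho)$. We have $e(0.12)<0.999$.

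The integers $N_n=3^nV_{0,n}$ satisfy $N_n=3N_{n-1}+2^{n-1}D_n$. By induction, $N_n$ is uniform modulo $3^n$. Each observation carries at most $4-e(\rho)$ bits about the states, so $h\ge\log3-4+e(\rho)$. At $\rho=0.64$ this exceeds $1.02$. ■

Next we remove the warm start, at the price of using a window. The *decayed window dynamics* of Marthi *et al.* ignores every selected site $t\le T-W$.

**Theorem 4** *Suppose $h\ge1$, and fix a decay function. Draw the evidence from the model, and draw $X^0$ independently from the prior. For every $\epsilon>0$ there are $W$ and $S$ such that the decayed window dynamics has $E\|\mathcal M(P^s_{X^0})-\mathcal M(\pi)\|<\epsilon$ for all $T$ and all $s\ge S$.*

**Proof:** Put $n=W+1$. For fixed $W$, the dynamics converges as $s\to\infty$, uniformly in $T$, the evidence and the start, by the finiteness argument in Theorem 1. Lemma 1 identifies the limiting marginal. It is exact when $T\le W$. Otherwise it is the law of $X_T$ given the last $n$ observations and the initial value of $C_{T-W,T}$. That value is uniform and independent of the evidence.

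By stationarity and martingale convergence,

$$\sup_{T\ge n}E\|P(X_T|Y_{1:T})-P(X_T|Y_{T-n+1:T})\|\to0\qquad(n\to\infty).$$

Let $(C'_t)$ be an independent copy of the process $(C_{1,t})$. It remains to find arbitrarily large $n$ for which

$$E\|P(X_n|Y_{1:n},C_{1,n}=C'_n)-P(X_n|Y_{1:n})\|\tag{5}$$

is arbitrarily small. Here the model's conditional law is evaluated at the value $C'_n$.

We use a transport argument in the manner of Marton [1986]. For $y=y_{1:n}$, let

$$\Lambda(c,y)=\log P(y|C_{1,n}=c)-\log P(y).$$

Changing one observation changes $\Lambda$ by at most $2\log(1/\kappa)$. Each $Y_t$ is a function of five consecutive digits and its own independent noise. So $\Lambda(c,Y)$ is a function of $2n+4$ independent variables with bounded differences.

For a function $f$ of independent variables with differences bounded by $b_i$, we have $Ee^{\theta(f-Ef)}\le e^{\theta^2\sum b_i^2/8}$ [McDiarmid, 1989]. Hence, for a constant $B$ depending only on $\kappa$,

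$$\log E\,2^{\theta(\Lambda(c,Y)-E\Lambda(c,Y))}\le Bn\theta^2.$$

Apply the entropy inequality $E_\nu f\le\mathrm{KL}(\nu,\mu)+\log E_\mu2^f$ with $\nu=P(Y|C_{1,n}=c)$ and $\mu=P(Y)$, and average over $c$. For every $\theta>0$ this gives

$$I_n-E\Lambda(C'_n,Y)\le I_n/\theta+Bn\theta,$$

where $I_n=I(Y_{1:n};C_{1,n})$. Lemma 3 says that $I_n=o(n)$, so $-E\Lambda(C'_n,Y)\le o(n)$.

By (2), $Y_{1:t}$ is independent of $C_{1,n}$ given $C_{1,t}$. The chain rule therefore gives

$$-E\Lambda(C'_n,Y)=\sum_{t=1}^nE\,\mathrm{KL}\big(P(Y_t|Y_{1:t-1}),\,P(Y_t|Y_{1:t-1},C_{1,t}=C'_t)\big).$$

The summands are nonnegative and do not depend on $n$, so they tend to zero along a subsequence. The proof of the upper bound in Lemma 4 works with relative entropy in either order. It shows that (5) tends to zero along the same subsequence. ■

Finally, we remove the forbidden transitions. Let $P_\sigma(x'|x)=(1-\sigma)P(x'|x)+\sigma/32$. For $\sigma>0$ this model has $\eta<1$. Let $\bar\tau^\sigma(\epsilon)$ be the supremum over $T$ of its warm-start mixing time.

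**Theorem 5** *Fix a decay function, and let $h$ be the entropy of the unperturbed model. If $h\ge1$, then $\limsup_{\sigma\to0}\bar\tau^\sigma(\epsilon)<\infty$ for every $\epsilon>0$. If $h<1$, then $\bar\tau^\sigma(\epsilon_0/2)\ge c/\sigma$ for some $c>0$ and all small $\sigma$.*

**Proof:** The two joint laws of $(X_{1:T},Y_{1:T})$ are within $\sigma T$ of each other, so their belief states are within $2\sigma T$ on average. At a trajectory of the unperturbed model, the unnormalized Gibbs weights change by $O(\sigma)$ and have sum at least $\kappa/36$. Coupling the runs step by step shows that the perturbation changes $\bar\Delta_T^s$ and $R_T(s)$ by $O(\sigma(T+s))$, with a constant depending only on $\kappa$.

If $h<1$, take $T=\lceil\log_{3/2}(1/\sigma)\rceil$ and $s=\lfloor c/\sigma\rfloor$ with $c$ small. For small $\sigma$, Theorem 2 shows that the perturbed error is at least $\epsilon_0/2$. Monotonicity in $s$ gives the lower bound.

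If $h\ge1$, we need continuity that is uniform in $T$. In either model,

$$R_T(s)=P(X_T^s=X_T^0)-E\sum_z\mathcal M(\pi)(z)^2.$$

For $T\ge n$, compare this with the problem consisting of the last $n$ slices. By Jensen's inequality, the subtracted term is no smaller for the longer history. The two runs can be given the same initial states and observations on those slices. At each step they can make the same update at one of the last $n-1$ sites, except with probability $r_n=\sum_{k\ge n-1}g(k)$. Hence $R_T^\sigma(s)\le R_n^\sigma(s)+sr_n$, and so

$$\sup_TR_T^\sigma(s)\le\sup_TR_T(s)+sr_n+O(\sigma(n+s)).$$

Choose an even $s$ so that the first term is small, as in the proof of Theorem 1. Then choose $n$ large and $\sigma$ small, and apply (3). ■

## 6 Conclusions

Ergodicity does not guarantee bounded convergence of decayed MCMC, even with a positive sensor, an irreducible sampler and exact forgetting in five steps. In our example, warm-start convergence is bounded precisely when the conditional Garsia entropy is at least one bit, which is the rate at which the checksum grows. Below that rate, no choice of single-site updates preserving the posterior avoids exponential time.

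The positive results are averages over evidence drawn from the model, with a posterior start or with a prior start and a window. We have not proved them for worst-case evidence and starts, or for an online run that passes its own approximate trajectory from one update to the next. Finding the thresholds in those settings is open. So are the value of $\rho_c$ and the growth of the convergence time as $\rho$ decreases to it.
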